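# Approximation of the Quadratic Knapsack Problem on Graphs of Large Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quadratic knapsack problem (QKP) the items are the vertices of a graph, and an edge earns a nonnegative profit if both of its ends are packed. The known FPTAS for treewidth $k$ takes time exponential in $k$. We ask what can be achieved in polynomial time when $k$ is part of the input. Given a tree-decomposition of width $k$, we obtain a deterministic $O(k^{1/3})$-approximation for arbitrary weights and profits. The same algorithm has ratio $O(h^{2/3}\log^{1/3}h)$ on $K_h$-minor free graphs. Both guarantees hold against a basic semidefinite relaxation. We also show that the Lasserre hierarchy cannot improve the exponent $1/3$ within $k^{o(1)}$ levels. Its level $j$ has integrality gap $\Omega\big(k^{1/3}/(j\log k)^{2/3}\big)$, even on unweighted bipartite graphs with a vertex cover of size at most $k$.

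**Keywords:** quadratic knapsack problem, treewidth, approximation algorithm, Lasserre hierarchy, densest $k$-subgraph.

## 1 Introduction

An instance of the Quadratic Knapsack Problem consists of a graph $G=(V,E)$ on $n$ items, positive integer weights $w_v$, nonnegative integer profits $p_v$ and $p_{uv}$, and a capacity $c$:

$$\text{(QKP)}\qquad z^*=\max\Big\{\sum_{v\in V}p_vx_v+\sum_{uv\in E}p_{uv}x_ux_v\ :\ \sum_{v\in V}w_vx_v\le c,\ x\in\{0,1\}^V\Big\}.$$

Items and edges that fit into no solution are removed beforehand, so $w_v\le c$ for every item and $w_u+w_v\le c$ for every edge. We put $p_{uv}=0$ if $uv\notin E$. Logarithms are binary.

Rader and Woeginger (2002) gave an FPTAS for series parallel graphs. Pferschy and Schauer (2016) extended it to every fixed treewidth $k$, with a factor $2^k$ in the running time, and derived a PTAS for every fixed excluded minor. They also observed that polynomially large cliques make a graph class as hard as the general densest $k$-subgraph problem. For arbitrary graphs Taylor (2016) obtained the ratio $O(n^{2/5+\varepsilon})$.

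Between constant treewidth and large cliques lies a question that does not seem to have been considered:

> How does the approximation ratio depend on the treewidth, or on the size of the excluded minor, if the running time must be polynomial for all values of these parameters?

The immediate answer is to split the edges into forests and apply the FPTAS to each. This gives the ratio $O(k)$ for treewidth $k$. By the density bound of Kostochka (1984) and Thomason (1984), it gives $O(h\sqrt{\log h})$ for $K_h$-minor free graphs.

For the independent set problem the corresponding question was studied by Czumaj et al. (2005) and Chalermsook et al. (2023). The latter showed that a ratio in terms of $n$ carries over, almost unchanged, to a ratio in terms of the treewidth.

### 1.1 Relation to the densest $k$-subgraph problem

The densest $k$-subgraph problem (DkS) is QKP with unit weights, unit edge profits and no vertex profits. We call the size of the subgraph $c$ and keep the letter $k$ for the width.

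Feige et al. (2001) obtained a ratio slightly better than $n^{1/3}$ for DkS, and Bhaskara et al. (2010) reached $O(n^{1/4+\varepsilon})$. Feige and Seltser (1997) proved a gap of $\Omega(n^{1/3})$ for a natural semidefinite relaxation. Polynomial gaps for the Lasserre (sum-of-squares) hierarchy are due to Bhaskara et al. (2012), and Jones et al. (2023) raised them to $n^{1/4-\varepsilon}$. Under the Exponential Time Hypothesis, Manurangsi (2017) excluded almost polynomial ratios.

By analogy with independent sets one would expect the ratio $k^{1/4+\varepsilon}$ for treewidth $k$. We will see that this is false for every guarantee measured against a fixed level of the hierarchy. There the exponent is $1/3$.

**Outlook:** Our lower bound is unconditional, but it concerns the Lasserre hierarchy and not all polynomial time algorithms. We do not know whether a standard complexity assumption excludes the ratio $k^{1/3-\varepsilon}$. For excluded minors our bounds leave the exponent of the gap between $1/3$ and $2/3$.

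### 1.2 Contributions of this paper

1. In Section 2 we give a deterministic polynomial time $O(k^{1/3})$-approximation for QKP, given a tree-decomposition of width $k$. If no decomposition is given, the ratio for treewidth $k$ is $O(k^{1/3}\log^{1/6}k)$.
2. In Section 3 we obtain the ratio $O(h^{2/3}\log^{1/3}h)$ on $K_h$-minor free graphs, in time polynomial in the input size and independent of $h$.

The algorithm uses greedy knapsack solutions and maximum flows. A semidefinite relaxation appears only in the analysis. We do not split the weights or profits into geometric classes, so no factor $\log n$ is lost. The decomposition with a single bag gives $O(n^{1/3})$ on general graphs, which improves the bound of Taylor (2016).

3. In Section 4 we construct DkS instances with a vertex cover of size at most $k$ on which level $j$ of the Lasserre hierarchy has gap $\Omega\big(k^{1/3}/(j\log k)^{2/3}\big)$.

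Together these results determine the worst gap of every fixed level on graphs of treewidth $k$, up to a factor $O(\log^{2/3}k)$.

## 2 QKP on Graphs of Large Treewidth

### 2.1 Tree-Decompositions and Divisions

A tree-decomposition of $G$ is a tree whose nodes carry *bags* of vertices. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. Its width is the largest bag size minus one. We need only one consequence of small width.

Call $G$ **$\kappa$-divisible** if the following task can be done in polynomial time. The input is a set $Z\subseteq V$ and a function $\omega:Z\to(0,1]$ with $\omega(Z)>\kappa$. The output is a family of at most $4\omega(Z)/\kappa$ subsets of $Z$, called *pieces*. Each piece has $\omega$-weight at most $\kappa$, and every edge of $G[Z]$ lies inside a piece.

**Lemma 1.** *A graph given with a tree-decomposition of width $k$ is $3(k+1)$-divisible.*

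*Proof.* Restrict the decomposition to $Z$, root it, and duplicate bags so that every node has at most two children. Assign each vertex to the highest node whose bag contains it.

As long as possible, take a lowest node whose remaining subtree has assigned weight at least $k+1$. Cut off this subtree and make the union of its bags a piece. A vertex of the piece lies in the bag of the chosen node or is assigned to one of its remaining child subtrees. Hence the piece weighs at most $\kappa=3(k+1)$.

The bags left at the end form one more piece, of weight less than $k+1$. Every bag lies in a piece, and the number of pieces is at most $\omega(Z)/(k+1)+1\le4\omega(Z)/\kappa$. □

### 2.2 Relaxation and Rounding

A **packing** is a vector $x\in[0,1]^V$ with $\sum_vw_vx_v\le c$. We compare our solutions with a relaxation of the kind studied by Helmberg et al. (2000):

$$\text{(SDP)}\qquad z_{\rm SDP}=\max\ \sum_vp_vY_{vv}+\sum_{uv\in E}p_{uv}Y_{uv}$$

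subject to $Y\succeq0$ and, for all $u,v\in V$,

$$0\le Y_{uv}\le Y_{vv}\le1,\qquad\sum_{i\in V}w_iY_{ii}\le c,\qquad\sum_{i\in V}w_iY_{iv}\le c\,Y_{vv}.$$

Clearly $z^*\le z_{\rm SDP}$. Write $y_v=Y_{vv}$. Then $y$ is a packing, and row $v$ of $Y$ is $y_v$ times a packing.

**Lemma 2.** *In polynomial time one can find a feasible solution of value $z_0$ with the following property. For every feasible $Y$, the vertex profits and the edges at items of weight more than $c/2$ contribute at most $6z_0$ to the objective of (SDP).*

*Proof.* If every single item fits, the standard greedy algorithm for the linear knapsack problem achieves half of the fractional optimum. Apply it once to the vertex profits. For every $u$ with $w_u>c/2$, apply it also to the neighbors $v$ of $u$, with profits $p_{uv}$ and capacity $c-w_u$, and add $u$ to the result. Let $z_0$ be the best value found.

The vertex profits contribute at most $2z_0$. Since $\sum_{v\ne u}w_vY_{uv}\le(c-w_u)y_u$, the edges at such an item $u$ contribute at most $2z_0y_u$. The values $y_u$ of these items sum to at most $2$. □

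We may therefore assume from now on that $p_v=0$ and $w_v\le c/2$ for all $v$. Let $p(U)$ be the profit of the edges inside $U$. For a packing $x$ define

$$\Phi(x)=\max_{x'\text{ packing}}\ \sum_vx'_v\sum_up_{uv}x_u .$$

This is a fractional knapsack problem. Its greedy optimum has at most one fractional entry, so its support weighs at most $3c/2$.

**Lemma 3.** *From a set $U$ with $w(U)\le3c$ one can compute a feasible solution of value at least $p(U)/66$. From a packing $x$ one can compute one of value at least $\Phi(x)/132$.*

*Proof.* Start with the singletons of $U$ and merge two parts whenever their total weight is at most $c/2$. At the end all parts but one weigh more than $c/4$, so there are at most $12$ parts. Any two parts form a feasible solution, and there are at most $66$ pairs.

Given $x$, let $x'$ be a greedy maximizer for $\Phi(x)$ and $x''$ one for $\Phi(x')$. The union $U$ of their supports satisfies $w(U)\le3c$ and $2p(U)\ge\Phi(x')\ge\Phi(x)$. □

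### 2.3 The Approximation Algorithm

Let $G$ be $\kappa$-divisible and put

$$\rho=\lceil\kappa^{1/3}\rceil,\qquad a_v=\frac c{w_v},\qquad\bar x_v=\min\Big\{1,\frac{a_v}\kappa\Big\},\qquad\omega_v=\frac{\kappa\bar x_v}{a_v}\le1 .$$

The capacity constraint now reads $\sum_vx_v/a_v\le1$. Let $\bar x|_Z$ agree with $\bar x$ on $Z$ and vanish elsewhere. It is a packing whenever $\omega(Z)\le\kappa$.

Call $u$ *heavy* if $a_u\le\rho$, *medium* if $\rho<a_u\le\rho^2$, and *light* otherwise. Then

$$\bar x_u\ge1/\rho\ \text{ for light }u,\qquad\bar x_u\ge1/\rho^2\ \text{ for medium }u.\tag{1}$$

For a target value $\lambda>0$, Algorithm 1 records one vertex set and several packings. Its ingredients are weighted counterparts of the three basic procedures of Feige et al. (2001), which use single edges, large degrees and neighborhoods. Their degree argument depends on $n$. We replace it by a flow computation on the instance shrunk by $\bar x$, which is the only step that uses the structure of $G$. The network is the usual one for the Lagrangian relaxation of QKP (cf. Chaillou et al. (1989)).

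---

**Algorithm 1: AlgQD($\lambda$)**

**(a)** Initially all edges are *unused*. Repeat the following while the used edges have total profit less than $\lambda$ and some vertex $u$ satisfies
$$\max_{x\text{ packing}}\ \sum_{v:\ uv\text{ unused}}(p_{uv}-\lambda/a_v)^+x_v\ \ge\ \lambda/a_u .$$
Take a greedy maximizer $x$ supported on the positive coefficients, and mark the edges $uv$ with $x_v>0$ as used. At the end, record the set $U$ of ends of used edges.

**(b)** Build a network with a node for every edge and every vertex of $G$. The arc from the source to $uv$ has capacity $p_{uv}\bar x_u\bar x_v$. The arcs from $uv$ to $u$ and $v$ have infinite capacity. The arc from $v$ to the sink has capacity $\lambda\bar x_v/a_v$. Compute a maximum flow $f$, and let $Z\subseteq V$ consist of the vertices reachable from the source in the residual network.

If $\omega(Z)>\kappa$, divide $Z$, record $\bar x|_{Z'}$ for every piece $Z'$, and stop. Otherwise record $\bar x|_Z$.

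**(c)** Record all unit vectors $e_u$.

**(d)** For both orientations of every edge $uv$ put
$$\pi_{vu}=\begin{cases}p_{uv}/2&\text{if }u,v\in Z,\\ f(uv,v)/(\bar x_u\bar x_v)&\text{otherwise,}\end{cases}$$
and put $\pi_{vu}=0$ for non-edges. Let
$$\gamma_v=\begin{cases}\lambda/a_v+\sum_{u\in Z}p_{uv}\bar x_u&\text{if }v\in Z,\\ \lambda/a_v&\text{otherwise.}\end{cases}$$
Let $\hat\pi_{vu}=\min\{\pi_{vu},\lambda/a_v\}$ if $u$ is medium, and $\hat\pi_{vu}=0$ otherwise. For every $v$ record the vector $x^v$ with entries
$$x^v_u=\frac{a_u\hat\pi_{vu}}{\rho^2\gamma_v}.$$

---

**Theorem 4.** *The set $U$ recorded by AlgQD($\lambda$) satisfies $w(U)\le3c$, and all recorded vectors are packings. If $z_{\rm SDP}\ge7\rho\lambda$, then $p(U)\ge\lambda$ or some recorded packing $x$ has $\Phi(x)\ge\lambda/2$.*

*Proof.*

**Stars.** Every iteration of (a) marks a star of weight at most $2c$ whose profit is at least $\lambda/c$ times its weight. The stars are edge-disjoint. Those before the last have total profit less than $\lambda$, and hence total weight less than $c$. Thus $w(U)\le3c$.

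**The flow.** The sink arc of every $v\in Z$ is saturated, and its capacity is $\lambda\omega_v/\kappa$. An edge node that sends flow into $Z$ is reachable, so both ends of that edge lie in $Z$. Therefore

$$\sum_{uv\in E(G[Z])}p_{uv}\bar x_u\bar x_v\ \ge\ \lambda\,\omega(Z)/\kappa .$$

If $\omega(Z)>\kappa$, some piece $Z'$ carries at least $\lambda/4$ of this sum. Taking $x'=\bar x|_{Z'}$ in the definition of $\Phi$ gives $\Phi(\bar x|_{Z'})\ge\lambda/2$, and we are done.

So let $\omega(Z)\le\kappa$. The node of an edge not inside $Z$ is unreachable. Its source arc is saturated, and it sends no flow into $Z$. It follows that for all $u,v$

$$\pi_{vu}+\pi_{uv}=p_{uv},\qquad\sum_i\pi_{vi}\bar x_i\le\gamma_v.\tag{2}$$

For $v\notin Z$ the inequality is the capacity constraint of the sink arc. For $v\in Z$ it holds because $\pi_{vi}=0$ whenever $i\notin Z$.

**The vectors $x^v$.** For medium $u$ we have $a_u\le\rho^2$ and $\hat\pi_{vu}\le\gamma_v$, so $x^v_u\le1$. By (1) and (2),

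$$\sum_u\frac{x^v_u}{a_u}=\frac1{\gamma_v}\sum_u\frac{\hat\pi_{vu}}{\rho^2}\le\frac1{\gamma_v}\sum_u\pi_{vu}\bar x_u\le1 .$$

Hence $x^v$ is a packing.

Now suppose that $p(U)<\lambda$ and that $\Phi(x)<\lambda/2$ for all recorded packings. Let $Y$ be feasible for (SDP), with diagonal $y$. Then

$$\sum_v\gamma_vy_v\le\lambda+\Phi(\bar x|_Z)\le2\lambda.\tag{3}$$

By (2) the objective value of $Y$ is $\sum_{v,u}\pi_{vu}Y_{uv}$, summed over ordered pairs. We split this sum into four parts.

**Light $u$.** Since $Y_{uv}\le y_v$, inequalities (1)–(3) bound these terms by $\rho\sum_v\gamma_vy_v\le2\rho\lambda$.

**Heavy $u$.** Row $u$ of $Y$ is $y_u$ times a packing. Hence these terms sum to at most

$$\sum_{u\text{ heavy}}y_u\Phi(e_u)\le\lambda\rho\sum_u y_u/a_u\le\rho\lambda .$$

**Medium $u$, the part $\pi_{vu}-\hat\pi_{vu}$.** The used edges contribute less than $\lambda$. Step (a) ended because no vertex satisfied its condition, and $\pi_{vu}-\hat\pi_{vu}\le(p_{uv}-\lambda/a_v)^+$. So the unused edges contribute at most $\sum_uy_u\lambda/a_u\le\lambda$.

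**Medium $u$, the part $\hat\pi_{vu}$.** Write $Y_{uv}=\langle\xi_u,\xi_v\rangle$ and put $\eta_u=\sum_v\hat\pi_{vu}\xi_v$. Using $a_u\hat\pi_{vu}=\rho^2\gamma_vx^v_u$ and $\hat\pi_{v'u}\le p_{uv'}$ we get

$$\sum_ua_u\|\eta_u\|^2\le\rho^2\sum_v\gamma_v\sum_{v'}Y_{vv'}\sum_up_{uv'}x^v_u\le\rho^2\sum_v\gamma_vy_v\Phi(x^v)\le2\rho^2\lambda^2 .$$

The Cauchy–Schwarz inequality yields

$$\sum_{v,u}\hat\pi_{vu}Y_{uv}=\sum_u\langle\xi_u,\eta_u\rangle\le\Big(\sum_u\frac{y_u}{a_u}\Big)^{1/2}\Big(\sum_ua_u\|\eta_u\|^2\Big)^{1/2}\le\sqrt2\,\rho\lambda .$$

Altogether $z_{\rm SDP}\le(3+\sqrt2)\rho\lambda+2\lambda<7\rho\lambda$. □

**Theorem 5.** *On $\kappa$-divisible graphs a feasible solution of value $\Omega(z_{\rm SDP}/\kappa^{1/3})$ can be computed in polynomial time. In particular, QKP has a deterministic polynomial time $O(k^{1/3})$-approximation if a tree-decomposition of width $k$ is given.*

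*Proof.* Apply Lemma 2, and let $P$ be the total profit of the remaining instance. If $P=0$ we are done. Otherwise the value $z'$ of its relaxation lies between $1$ and $P$.

Run AlgQD for $\lambda=2^i/(7\rho)$ with $i=0,\dots,\lfloor\log P\rfloor$, and round everything recorded by Lemma 3. One of these values satisfies $z'/2<7\rho\lambda\le z'$. By Theorem 4 that run yields profit at least $\lambda/264=\Omega(z'/\rho)$. Since $z_{\rm SDP}\le z'+6z_0$, the best solution found proves the first claim. The second follows from Lemma 1. □

Feige et al. (2008) compute a tree-decomposition of width $O(k\sqrt{\log k})$ in polynomial time, where $k\ge2$ is the treewidth. This gives:

**Corollary 6.** *QKP has a polynomial time $O(k^{1/3}\log^{1/6}k)$-approximation on graphs of treewidth $k\ge2$, even if no decomposition is given.*

## 3 QKP on Graphs with a Large Excluded Minor

To apply Theorem 5 to $K_h$-minor free graphs, we need a separator theorem in which $\omega$ measures both the balance and the cost. We adapt the argument of Plotkin et al. (1994), using $\omega$ also to measure the length of paths.

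**Lemma 7.** *Let $G$ be $K_h$-minor free, $\omega:V\to(0,1]$ and $W=\omega(V)\ge2$. In polynomial time one can find a vertex set of weight $O(h\sqrt{W\log W})$ whose removal leaves components of weight at most $W/2$.*

*Proof.* If $W\le h^2\log W$, take all vertices. Otherwise put

$$b=\Big\lceil\tfrac1h\sqrt{W/\log W}\Big\rceil,\qquad R=2b\lceil\log W\rceil+4 .$$

We maintain a partition of $V$ into sets $H$, $S$, $D$ and a family of *branch sets*, with the following properties.

- $H$ is connected, weighs more than $W/2$, and has no edge to $D$.
- $\omega(S)\le\omega(D)/b$.
- The branch sets are connected and pairwise adjacent. Each has a neighbor in $H$ and weighs at most $hR$.

There are fewer than $h$ branch sets, because $G$ has no $K_h$ minor. Initially $H$ is the component of weight more than $W/2$ and $D=V\setminus H$. If there is no such component, nothing has to be removed.

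In each step pick $v\in H$. Let $H_i$ consist of the vertices joined to $v$ by a path in $G[H]$ of weight at most $i$, counting both ends. The layer $H_{i+1}\setminus H_i$ separates $H_i$ from $H\setminus H_{i+1}$ in $G[H]$.

If $H_R=H$, take $v$ together with shortest paths in $G[H]$ from $v$ to a neighbor of each branch set. Remove these vertices from $H$ and make them a new branch set.

If $H_R\ne H$, a shortest path from $v$ to a vertex outside $H_R$ shows that $\omega(H_2)>1$ and $\omega(H\setminus H_{R-1})>1$. So the ratio $\omega(H_i)/\omega(H\setminus H_i)$ lies between $1/W$ and $W$ for $2\le i\le R-1$. Since $(1+1/b)^{R-3}>W^2$, it grows by a factor of at most $1+1/b$ from some $i$ to $i+1$. For this $i$,

$$\omega(H_{i+1}\setminus H_i)\le\tfrac1b\min\{\omega(H_i),\,\omega(H\setminus H_{i+1})\}.$$

Move this layer to $S$ and the lighter of its two sides to $D$.

If the rest of $H$ still has a component of weight more than $W/2$, let that component be the new $H$. Move the other components to $D$, together with all branch sets that have no neighbor in the new $H$. This restores the three properties, and $H$ has become smaller.

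Otherwise output the union of $S$ and the branch sets. Every remaining component is a subset of the set $D$ as it was before this step, a subset of the lighter side, or a component of the rest of $H$. In each case it weighs at most $W/2$. The output weighs at most $W/b+h^2R=O(h\sqrt{W\log W})$. □

**Theorem 8.** *On $K_h$-minor free graphs, $h\ge2$, a feasible solution of value $\Omega\big(z_{\rm SDP}/(h^2\log h)^{1/3}\big)$ can be computed in time polynomial in the input size and independent of $h$.*

*Proof.* By Theorem 5 it suffices to show $\kappa$-divisibility for $\kappa=\lceil Ch^2\log h\rceil$. Choose the constant $C$ so large that the separator of Lemma 7 weighs at most $W^{3/4}\kappa^{1/4}/100$ whenever $W\ge\kappa$.

We divide recursively, as in Frederickson (1987). Given a set of weight $W>\kappa$, remove a separator and group the components into two sides of weight at most $2W/3$ each. Add the separator to both sides. The two resulting sets cover all edges, and each has weight between $0.32W$ and $0.68W$.

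We claim that a set of weight $\theta\kappa$ with $\theta\ge0.32$ produces at most $4\theta-0.4\,\theta^{3/4}$ pieces. For $\theta\le1$ this expression is at least $1$. For $\theta>1$ the two parts satisfy

$$\theta_1+\theta_2\le\theta+\frac{\theta^{3/4}}{100},\qquad\theta_1^{3/4}+\theta_2^{3/4}\ge\frac{\theta}{(0.68\,\theta)^{1/4}}\ge1.1\,\theta^{3/4},$$

and the claim follows by induction. □

## 4 Lower Bound for the Lasserre Hierarchy

We work with polynomials in the variables $x_v$, reduced by $x_v^2=x_v$. A solution of **level $j\ge1$** of the hierarchy of Lasserre (2001) is a linear functional $L$ on the polynomials of degree at most $2j+2$ such that $L(1)=1$ and

$$L(f^2)\ge0\ \text{ if }\deg f\le j+1,\qquad L\Big(\big(c-\sum_vw_vx_v\big)f^2\Big)\ge0\ \text{ if }\deg f\le j .$$

Let $z_j$ be the largest value of such an $L$ on the objective function. The matrix $Y_{uv}=L(x_ux_v)$ is feasible for (SDP), so $z^*\le z_j\le z_{\rm SDP}$.

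We derive our instance from a constraint satisfaction problem, as did Bhaskara et al. (2012). The use of $t$-wise uniform constraints and of local orthogonalization goes back to Barak et al. (2015) and Kothari et al. (2017). Two further choices produce the exponent $1/3$. First, the variables are the points of an affine plane, so that $q^2$ variables suffice for constraints of arity $q$. Second, all variables in a column share the same vertices, which keeps the vertex cover small.

### The construction

Given $k\ge2$ and $j\ge1$, put

$$r=j+1,\qquad t=4r,\qquad s=t\log k,$$

and assume for now that $k\ge10^6s^2$. Let $q$ be the largest power of two with $q^3\le ks$. Then $50s\le q\le k$. Let $\Sigma$ be a vector space over $\mathbb F_2$ with $q^2/(2s)<|\Sigma|\le q^2/s$.

The plane $\mathbb F_q^2$ has $q$ vertical lines, called *columns*, and $q^2$ other lines, each meeting every column once. For every non-vertical line $\ell$ draw a list $T_\ell$ of $m=q^{16t}$ independent uniform tuples $\tau\in\Sigma^{\mathbb F_q}$.

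The graph is bipartite, with sides

$$A=\mathbb F_q\times\Sigma,\qquad B=\{(\ell,\tau):\tau\in T_\ell\}.$$

The vertex $(\ell,\tau)$ is adjacent to the $q$ vertices $(i,\tau_i)$, $i\in\mathbb F_q$. All weights and edge profits are $1$, there are no vertex profits, and $c=2q^2$. The set $A$ is a vertex cover of size at most $q^3/s\le k$.

### Properties of the instance

Part (ii) of the next lemma is a crude form of the results of Austrin and Håstad (2011) on random supports.

**Lemma 9.** *The lists can be chosen so that*

*(i) $z^*\le36sq^2$, and*

*(ii) every $T_\ell$ supports a probability distribution under which any $t$ coordinates are independent and uniform.*

*Proof.* (i) Index the vertices of $B$ by their positions in the lists. Fix $A'\subseteq A$ and $B'\subseteq B$ with $|A'|+|B'|\le2q^2$. The number of edges between them is a sum of independent indicators with mean $|A'||B'|/|\Sigma|\le2sq^2$.

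By the Chernoff bound, such a sum reaches a value $\Delta$ of at least six times its mean with probability at most $2^{-\Delta}$. Since $n+1\le q^{17t}$, there are at most $(n+1)^{2q^2}\le2^{34sq^2}$ choices of $(A',B')$. With $\Delta=36sq^2$ we see that (i) fails with probability less than $1/2$.

(ii) Consider the $\pm1$-valued characters of $\Sigma^{\mathbb F_q}$ that depend on at most $t$ coordinates. Their number $N$ is at most $(q|\Sigma|)^t\le q^{3t}$. For a fixed line let $M_{\chi\chi'}$ be the average of $\chi\chi'$ over $T_\ell$.

The diagonal entries of $M$ are $1$, and the others have mean $0$ and variance $1/m$. By Chebyshev's inequality all off-diagonal entries, for all lines, have absolute value at most $1/(3N)$, except with probability $9q^2N^4/m<1/2$.

In that case $M-I$ has $\ell_1$ operator norm at most $1/3$. Let $e$ be the unit vector of the trivial character and $\beta=M^{-1}e$. Then $\|\beta-e\|_1\le1/2$, so $\varphi=\sum_\chi\beta_\chi\chi$ is positive. Give each entry $\tau$ of the list the mass $\varphi(\tau)/m$. The equation $M\beta=e$ says that these masses sum to $1$ and that every nontrivial character on at most $t$ coordinates has mean $0$. This proves (ii). □

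Fix such lists and merge repeated tuples within each list. This preserves (i) and (ii).

Let $\sigma$ be a uniformly random map from $\mathbb F_q^2$ to $\Sigma$, and write $\sigma_X$ for its restriction to a point set $X$. For a non-vertical line $\ell$ we regard $\sigma_\ell$ as a tuple indexed by the columns. Let $g_\ell(\sigma_\ell)$ be the density of the distribution in (ii) with respect to the uniform one. For columns put $g_\ell=1$. For every real function $F$ of $\sigma$ define

$$L(F)=\sum_{|J|\le2r}\mathbb E\Big[F\prod_{\ell\in J}(g_\ell-1)\Big],$$

where $J$ ranges over sets of lines.

Call a point set **$d$-closed** if it contains at most $d$ lines and meets every other line in at most $d$ points. Since $q>2r$, the following facts are immediate.

- A union of at most $r$ lines is $r$-closed.
- If $X$ and $X'$ are $r$-closed, then so is $X\cap X'$.
- In that case $X\cup X'$ is $2r$-closed, and every line in it lies in $X$ or in $X'$.

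**Lemma 10.** *Let $X$ be $2r$-closed and $g_X=\prod_{\ell\subseteq X}g_\ell$. If $F$ depends only on $\sigma_X$, then $L(F)=\mathbb E[Fg_X]$. Moreover, $g_X$ is a probability density.*

*Proof.* Suppose that $J$ contains a line $\ell\not\subseteq X$. The function $F$ and the factors of the other lines of $J$ depend on at most $2r+(2r-1)<t$ points of $\ell$. Averaging $g_\ell-1$ over the remaining points of $\ell$ gives $0$, so the term of $J$ vanishes.

The other terms range over all sets of lines in $X$ and add up to $\mathbb E[Fg_X]$. Applying this to $F=1$, once with the empty set and once with $X$, gives $1=L(1)=\mathbb E[g_X]$. □

**Lemma 11.** *If $F$ is a sum of functions each of which depends only on an $r$-closed set, then $L(F^2)\ge0$.*

*Proof.* For an $r$-closed set $X$ let $\mathcal H_X$ consist of the functions $F_1$ of $\sigma_X$ such that $L(F_1F_2)=0$ whenever $F_2$ depends only on an $r$-closed proper subset of $X$.

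By Lemma 10 the form $L(F_1F_2)$ is positive semidefinite on the functions of $\sigma_X$. By orthogonal projection, each such function is an element of $\mathcal H_X$ plus a sum of functions of $r$-closed proper subsets. Induction on $|X|$ gives $F=\sum_XF_X$ with $F_X\in\mathcal H_X$.

Let $X\ne X'$, say $X\not\subseteq X'$. The density $g_{X\cup X'}$ is a function of $\sigma_X$ times a function of $\sigma_{X'}$. Under this density, $\sigma_X$ and $\sigma_{X'}$ are therefore conditionally independent given $\sigma_{X\cap X'}$. Let $F'$ be the conditional expectation of $F_{X'}$ given $\sigma_{X\cap X'}$. Since $X\cap X'$ is an $r$-closed proper subset of $X$, Lemma 10 yields

$$L(F_XF_{X'})=L(F_XF')=0 .$$

Hence $L(F^2)=\sum_XL(F_X^2)\ge0$. □

### The integrality gap

**Theorem 12.** *For all $k\ge2$ and $j\ge1$ there is a DkS instance on a bipartite graph with a vertex cover of size at most $k$ such that*

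$$\frac{z_j}{z^*}\ \ge\ \frac1{100}\cdot\frac{k^{1/3}}{\big(4(j+1)\log k\big)^{2/3}} .$$

*Proof.* If $k<10^6s^2$, the right side is less than $1$ and a single edge will do. Otherwise take the instance constructed above and replace the variables by the following 0-1 functions of $\sigma$:

- $x_{(i,\alpha)}=1$ if and only if some point of column $i$ has the value $\alpha$;
- $x_{(\ell,\tau)}=1$ if and only if $\sigma_\ell=\tau$.

This turns $L$ into a functional on polynomials with $L(1)=1$. Every variable depends on a single line, so a monomial of degree at most $r=j+1$ depends on an $r$-closed set. By Lemma 11 we have $L(f^2)\ge0$ for $\deg f\le j+1$.

The slack of the capacity constraint is

$$c-\sum_vx_v=\sum_{i\in\mathbb F_q}\Big(q-\sum_\alpha x_{(i,\alpha)}\Big)+\sum_{\ell\text{ non-vertical}}\Big(1-\sum_\tau x_{(\ell,\tau)}\Big).$$

Each bracket is a nonnegative function of a single line, and so is its square root $\psi$. If $\deg f\le j$, Lemma 11 applies to $\psi f$ and gives $L(\psi^2f^2)\ge0$. Summing over the brackets shows that $L$ is a solution of level $j$.

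Finally, $x_{(\ell,\tau)}x_{(i,\tau_i)}=x_{(\ell,\tau)}$ holds identically. Since $g_\ell$ is supported on $T_\ell$, Lemma 10 gives $L\big(\sum_\tau x_{(\ell,\tau)}\big)=1$ for each of the $q^2$ non-vertical lines. Thus $z_j\ge q^3$. By Lemma 9 and $q>(ks)^{1/3}/2$,

$$\frac{z_j}{z^*}\ge\frac q{36s}\ge\frac1{72}\Big(\frac k{s^2}\Big)^{1/3}.\qquad\square$$

A graph with a vertex cover of size at most $k$ has treewidth at most $k$ and no $K_{k+2}$ minor. Theorems 5, 8 and 12 therefore give:

**Corollary 13.** *Fix $j\ge1$. On graphs of treewidth at most $k$, the worst integrality gap of level $j$ lies between $\Omega(k^{1/3}/\log^{2/3}k)$ and $O(k^{1/3})$, both for QKP and for DkS. On $K_h$-minor free graphs it lies between $\Omega(h^{1/3}/\log^{2/3}h)$ and $O(h^{2/3}\log^{1/3}h)$. If the level grows as $j=k^{o(1)}$, the worst gap for treewidth $k$ is still $k^{1/3-o(1)}$.*
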